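# Learning To Stabilize Unknown Nonlinear Systems: Randomness Removes The Lipschitz Limit Of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that controls an unknown system along a single trajectory must keep the state from diverging. For linear systems this requires no knowledge of the parameters. For nonlinear systems, Xie and Guo proved that no deterministic feedback can handle even all scalar systems with Lipschitz constant $3/2+\sqrt2$. We show that this limit disappears when the learner may flip coins. One randomized learner, given no model, controller or constant, almost surely stabilizes every Lipschitz system that is exponentially stabilizable and incrementally detectable. Our method adapts the planning windows of Malik, Pacchiano, Srinivasan and Li from episodic reinforcement learning. With an observed state and known constants, it also gives vanishing average regret against a nonparametric class of controllers. We then determine the price of this generality. In state dimension $n$, the overshoot has a power-law tail whose optimal exponent is $\exp(-\exp(\Theta(n)))$. Finally, a limit reappears if the Lipschitz constant may grow like $\log\log\|x\|$.

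## 1 Introduction

Many learning systems act in environments that cannot be reset. A robot or a power grid runs along one trajectory, and a bad action worsens the state from which learning must continue. Before such a learner can optimize anything, it has to keep that state bounded.

For linear dynamics this problem is well understood. A search over controllers stabilizes a linear system without knowledge of its parameters [Mår85, Mår86], although the cost can be exponential in the dimension [CH21].

Nonlinear dynamics appear to be different. Consider the scalar system
$$x_{t+1}=g(x_t)+u_t+w_t, \tag{1}$$
where $g$ is an unknown $L$-Lipschitz function, $u_t$ is the input and $w_t$ is bounded noise. If $g$ were known, the input $-g(x_t)$ would solve the problem in one step. Xie and Guo [XG00] asked how much uncertainty feedback can deal with. They proved that a deterministic law keeping the state bounded for all such $g$ exists if and only if $L<3/2+\sqrt2$.

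The obstacle is a failure of generalization. A wrong input throws the state to a larger scale, where past data say little about $g$, so the next input is wrong too. Positive results have therefore assumed a small Lipschitz constant, a parametric model, or a finite list containing a good controller.

The impossibility proof constructs $g$ by simulating the learner. It does not cover a learner that flips coins after the system is fixed, which is the usual order of play in learning theory. It is also not evident that coins help, since for large $L$ a random input is usually wrong and the state drifts upward exponentially. This leads to our question.

> **How much nonlinear uncertainty can a randomized learner stabilize on a single trajectory, and at what cost?**

Our starting point is the Effective Planning Window of Malik et al. [MPSL21]. They observe that when success is decided within $C$ steps, uniformly random actions reproduce a correct plan with a probability that does not depend on the horizon. We apply this observation across the scales of the state, and obtain the following results.

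- **No Lipschitz limit.** One randomized learner almost surely stabilizes every stabilizable and detectable Lipschitz system. It sees only outputs, and knows neither the state dimension nor any constant. In particular, it handles (1) for all $L$ at once.
- **Performance guarantees.** With an observed state and known constants, we bound the tail of the overshoot and the long-run effect of noise. We also obtain vanishing average regret without a finite list of controllers.
- **Lower bounds.** The optimal tail exponent is doubly exponentially small in the dimension. The Lipschitz assumption cannot be relaxed even by a factor of $\log\log\|x\|$.

## 2 Related Work

**Limits Of Feedback.** Zhang and Guo [ZG02] extended the impossibility result of [XG00] to systems of higher order, and Guo [Guo20] surveys the area. These nonparametric limits concern deterministic laws. We know of no earlier result showing that randomization overcomes them.

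**Universal And Switching Control.** Universal stabilization of linear systems goes back to Nussbaum [Nus83] and Mårtensson [Mår85, Mår86]. We borrow the latter's device of trying ever larger parameters in stages.

For unknown nonlinear systems, Li et al. [LPL+23] obtain stability and sublinear regret from a finite list of controllers. They ask for guarantees that do not depend on the length of the list. Later work treats weaker stability notions [KL24], partially observed linear systems [SJ26] and known dynamics [NII26], always with a finite list. We need no list, although our regret guarantee is only asymptotic.

**Planning Windows And Random Search.** Malik et al. [MPSL21] study episodic games in which a fatal mistake becomes visible within $C$ steps. They explore each window uniformly at random and learn one level at a time. Their estimator needs resets and a parametric policy class, and we have neither. We keep the random window, and replace levels of time by levels of magnitude.

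The rule of keeping a random setting until it fails is that of Ashby's homeostat [Ash52]. Random feedback gains were used to stabilize linear systems in [FTM19]. We also use logarithmic quantization [EM01] and estimates of the state norm from past inputs and outputs [SW97].

## 3 Problem Formulation

### 3.1 Problem Statement

**Notation & Preliminaries.** Throughout, $\|\cdot\|$ is the maximum norm. A *plant* is a system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$. The noise is *bounded by $\omega$* if $\|w_t\|,\|v_t\|\le\omega$ for all $t$. The plant is *fully observed* if $h$ is the identity and $v_t=0$.

**Interaction Model.** The plant and $x_0$ are fixed first. The learner then chooses each $u_t$ from the outputs seen so far and its own coins, with no resets. The noise may be chosen adaptively from the history, including the current input, but it cannot anticipate future coins.

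> *We seek a learner that, with probability one, keeps the state bounded under bounded noise or drives it to zero without noise, for as many plants as possible.*

### 3.2 Stabilizable Lipschitz Plants

**Condition 1 (Lipschitz Plant).** For some $L\ge2$, the maps $f$ and $h$ are $L$-Lipschitz. Moreover, $f(0,0)=0$ and $h(0)=0$.

**Condition 2 (Planning Window).** There is an integer $C\ge1$ with the following property. For every state $x$, some $C$ inputs of norm at most $L\|x\|$ steer the noiseless plant from $x$ to a state of norm at most $\|x\|/4$.

Concatenating such plans makes the states and inputs decay exponentially. Conversely, suppose that some controller achieves $\|(x_t,u_t)\|\le\kappa\rho^t\|x_0\|$ from every $x_0$, with $\rho<1$. Then Condition 2 holds after enlarging $L$. So the condition says exactly that someone who knew the plant and its state could stabilize it exponentially.

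For hidden states we use the exponential form of incremental input/output-to-state stability [SW97].

**Condition 3 (Detectability).** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that any two trajectories satisfy
$$\|x_t-x_t'\|\le\kappa\rho^t\|x_0-x_0'\|+\kappa\max_{l<t}\rho^{t-1-l}\,\|(u_l,y_l,w_l,v_l)-(u'_l,y'_l,w'_l,v'_l)\|.$$

For fully observed plants, Condition 3 follows from Condition 1. Appendix A verifies all three conditions for stabilizable and detectable linear systems, and for (1) and its higher-order versions.

**The Challenge.** Each scale of the state can hide new parameters. A learner that is wrong at most new scales keeps reaching new scales, so there is no finite stock of mistakes to use up.

## 4 Main Results

We first describe our algorithm and its guarantees, and then turn to lower bounds.

The algorithm observes a *size* $s_t\ge0$ and a *feature* $\phi_t\in\mathbb R^d$ with $\|\phi_t\|\le s_t$. For a fully observed plant these are $\|x_t\|$ and $x_t$. Its parameters are a window length $H$, an input range $M\ge1$ and a resolution $\delta$, where $1/\delta\ge2$ is an integer.

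When $s_t>0$, the current *level* is $j=\lfloor\log_2s_t\rfloor$ and the current *cell* is $(j,\lfloor\phi_t/(\delta2^j)\rfloor)$, with coordinatewise rounding. Each level has $Q=(4/\delta)^d$ cells. A *plan* is a sequence of $H$ inputs with coordinates in $\delta\mathbb Z\cap[-M,M]$. There are $P\le(3M/\delta)^{mH}$ plans, which we arrange in a cycle.

**Algorithm 1**

1. Give each cell a pointer to an independent, uniformly random plan. Pointers can be drawn when first needed.
2. At the start $t$ of a window, find the current cell and its level $j$. Play $2^j$ times the plan to which the cell points. If $s_t=0$, play zero for $H$ steps and skip Step 3.
3. The window *fails* if $s_{t+H}>s_t/2$. In that case, advance the cell's pointer to the next plan.
4. Return to Step 2.

A random plan is correct for its cell with probability at least $1/P$. The Lipschitz property makes both $P$ and $Q$ independent of the level. Hence a block of consecutive levels has a fixed positive probability of being correct in *all* its cells from the outset. We call such a block a wall. If it is thick enough, no window can jump over it, and every window starting inside it halves the size. Although almost all initial guesses may be wrong, walls occur at arbitrarily large scales. Below a wall, trial and error corrects the remaining cells.

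**Theorem 1.** *Consider a fully observed plant satisfying Conditions 1 and 2. Let $b=\lceil(C+1)\log_2(2L)\rceil$ and $\Lambda=2^b$. Run Algorithm 1 with $H=C$, $M=2L$ and $\delta=1/(8\Lambda)$, and put $\theta=P^{-Qb}/\ln\Lambda$.*

*(a) Fix $r>0$ and $G\ge1$. If $\|x_0\|\le r$ and the noise is bounded by $\delta r$, then*
$$\mathbb P\Big(\sup_t\|x_t\|>Gr\Big)\le2G^{-\theta}.$$

*(b) Almost surely, for every initial state and every bounded noise sequence,*
$$\limsup_t\|x_t\|\le16\Lambda^3\limsup_t\|w_t\|.$$

Substituting the parameters gives $\ln\ln(1/\theta)=O(nC\ln L+\ln m)$. Our main theorem removes both the knowledge of the constants and the access to the state.

**Theorem 2.** *There are two randomized learners, depending only on $m$ and $p$, such that the following holds for every plant satisfying Conditions 1–3 and every $x_0$.*

*(a) Without noise, the first learner achieves $(x_t,u_t)\to0$ almost surely.*

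*(b) Under bounded noise of unknown magnitude, the second achieves $\sup_t\|(x_t,u_t)\|<\infty$ almost surely.*

By [XG00], no deterministic learner satisfies (b). The use of two learners is also necessary.

**Proposition 1.** *No single learner satisfies both (a) and (b), even on fully observed scalar plants.*

Stabilization also makes it possible to optimize. Fix in advance a noise sequence bounded by $1$, and costs $0\le c_t(x,u)\le1+\|(x,u)\|^2$ that are uniformly equicontinuous on bounded sets. Of the cost function $c_t$, the learner sees only the value it incurs.

Given $\kappa\ge1$ and $\rho\in(0,1)$, call a continuous controller $\pi$ a *comparator* if it has three properties. First, $\|\pi(x)\|\le\kappa(1+\|x\|)$. Second, its closed-loop trajectory satisfies $\limsup_t\|x^\pi_t\|<\kappa$. Third, every trajectory started at a time $s$ and driven by the same noise obeys
$$\|x_t-x_t^\pi\|\le\kappa\rho^{t-s}\|x_s-x_s^\pi\|+\kappa\max_{s\le l<t}\|u_l-\pi(x_l)\|. \tag{2}$$

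**Theorem 3.** *Given $L,C,\kappa$, there is a learner with the following guarantee on every fully observed plant satisfying Conditions 1 and 2. Almost surely, the state is bounded and every comparator $\pi$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Big(c_t(x_t,u_t)-c_t\big(x_t^\pi,\pi(x_t^\pi)\big)\Big)\le0.$$

The exponent $\theta$ in Theorem 1 is extremely small. The next result shows that no learner avoids this.

**Theorem 4.** *Let $n\ge3$ and $\varepsilon=\exp(-2^n/10)$. For every learner and every $G\ge1$, there is a fully observed noiseless plant satisfying Conditions 1 and 2, with $L=4000$, $C=m=1$ and $\|x_0\|=1$, on which*
$$\mathbb P\Big(\sup_t\|x_t\|\ge G\Big)\ge(1-\varepsilon)\,G^{-2\varepsilon}.$$

The same plants serve for larger $L$, $C$ and $m$. For fixed $L\ge4000$, $C$ and $m$, Theorems 1 and 4 therefore show that the optimal tail exponent is $\exp(-\exp(\Theta(n)))$. They also show that the optimal median overshoot is $\exp(\exp(\exp(\Theta(n))))$.

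Finally, we locate the limit of randomized feedback. Say that a fully observed plant has *roughness* $\alpha\ge0$ if $\|f(x,u)\|\le L\|(x,u)\|$ and $f$ is $O((\ln\ln R)^\alpha)$-Lipschitz on the ball of radius $R$, as $R\to\infty$.

**Theorem 5.** *Consider plants of roughness $\alpha$ that satisfy Condition 2.*

*(a) If $\alpha<1/(nC)$, a learner knowing $L,C,\alpha$ keeps the state bounded almost surely under bounded noise.*

*(b) If $\alpha=1$, $n=2$, $C=m=1$ and $L=4$, then for every learner there is a noiseless plant on which $\|x_t\|\to\infty$ with probability at least $1/2$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 Discussion

We showed that a randomized learner needs no prior knowledge to stabilize a stabilizable and detectable Lipschitz plant. This is a result about what can be learned at all. The worst-case transients are far too large for practice, and Theorem 4 shows that reducing them requires further assumptions.

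We leave three questions open. The first is the exact critical roughness, which for $n=2$ and $C=1$ lies between $1/2$ and $1$. The second is the optimal tail exponent for (1) as a function of $L$. The third is which structural assumptions give finite expected cost and useful regret rates.

## Appendix A: Plants Satisfying The Conditions

**Linear Systems.** Let $f(x,u)=Ax+Bu$ and $h(x)=Ex$ be stabilizable and detectable. Choose $K$ with $A+BK$ stable, and $C$ with $\|(A+BK)^C\|\le1/4$. This gives Condition 2 for large $L$.

Next choose $F$ with $A-FE$ stable. Writing $\Delta$ for the difference between two trajectories,
$$\Delta x_{t+1}=(A-FE)\Delta x_t+B\Delta u_t+F(\Delta y_t-\Delta v_t)+\Delta w_t.$$
Unrolling gives Condition 3 for any $\rho<1$ above the spectral radius of $A-FE$.

**The Systems Of Xie, Zhang And Guo.** Let $z_{t+1}=g(x_t)+u_t+w_t$, where $x_t=(z_t,\dots,z_{t-n+1})$ is observed. Following [XG00], assume only that $|g(x)-g(x')|\le L_0\|x-x'\|+c$.

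The function $g_1(x)=\inf_{x'}\{g(x')+L_0\|x-x'\|\}$ is $L_0$-Lipschitz and lies within $c$ of $g$. Put $g_0=g_1-g_1(0)$, and treat the bounded term $g-g_0$ as noise. Condition 1 then holds. The inputs $-g_0(x_t)$ bring the noiseless state to zero in $n$ steps without increasing its norm, which gives Condition 2.

## Appendix B: Upper Bound Proofs

We state the lemmas, derive the theorems from them, and then prove the lemmas.

Let $\Lambda=2^b$ for an integer $b\ge1$, and put $q=P^{-Qb}$. A *table* $a^\star$ assigns a plan to each cell. Tables appear only in the analysis and never depend on the learner's coins. A window starting at time $t$ is *$\omega$-regular* if it has two properties.

- **(G)** $s_{t+l}\le\Lambda\max\{s_t,\omega\}$ for $0\le l\le H$.
- **(W)** If $s_t>0$, $\omega\le\delta s_t$, and the window uses the plan that $a^\star$ assigns to its cell, then it does not fail.

There is a *wall at height $J$* if the initial pointers agree with $a^\star$ on all cells of levels $J,\dots,J+b-1$.

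**Lemma 1.** *(a) Suppose there is a wall at height $J$, the initial size is below $2^J$, and all windows are $\omega$-regular with $\omega\le\delta2^J$. Then $s_t<\Lambda^22^J$ throughout the run. This remains true if the run is interrupted and resumed, with its pointers kept, from sizes below $2^J$.*

*(b) Fix $r>0$ and an integer $\ell\ge1$. With probability at least $1-e^{-q\ell}$, there is a wall at a height $J$ with $r<2^J\le2r\Lambda^{\ell-1}$. Almost surely, there are walls at arbitrarily large heights.*

**Lemma 2.** *(a) While all windows are $\omega$-regular, a cell whose level satisfies $\delta2^j\ge\omega$ fails at most $P-1$ times.*

*(b) Let $\beta>0$ and $\beta\ge\omega$. Suppose that from some window on, (G) holds and no window of initial size at least $\beta$ fails. Then the initial sizes at least halve until one is below $\beta$, and from then on $s_t\le\Lambda^2\beta$.*

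**Lemma 3.** *In the setting of Theorem 1, there is a table depending only on the plant such that, for every $\omega$, each window whose noise is bounded by $\omega$ is $\omega$-regular.*

For Theorem 2 we use stages $i=2,3,\dots$, with parameters
$$\lambda=1-1/i,\qquad H=i^2,\qquad k=b=i^3,\qquad M=i,\qquad\delta=2^{-i^4}.$$
Write $\zeta_t=(u_t,y_t)$. Stage $i$ computes its sizes and features from the entire history, by
$$s_0=i,\qquad s_{t+1}=\max\{\lambda s_t,\|\zeta_t\|\},\qquad\phi_t=\lambda^k(\zeta_{t-1},\dots,\zeta_{t-k}).$$
Then $s_t>0$, and $\|\phi_t\|\le s_t$ for $t\ge k$.

**Lemma 4.** *Fix $x_0$ and a plant satisfying Conditions 1–3. For every sufficiently large $i$ there is a table with the following property, for every $\omega$. On each trajectory from $x_0$ with noise bounded by $\omega$, each stage-$i$ window starting at a time $t\ge k$ is $\omega$-regular.*

### B.1 Proof Of Theorem 1

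Use the table of Lemma 3. For (a), let $\ell=\lfloor\log_\Lambda G\rfloor-2$. Since $q\le1/5$,
$$e^{-q\ell}\le e^{3q}G^{-\theta}\le2G^{-\theta}.$$
If $\ell\le0$, the claim is trivial. Otherwise Lemma 1 shows that, with probability at least $1-e^{-q\ell}$, all sizes are below $2r\Lambda^{\ell+1}\le Gr$.

For (b), suppose there are walls at arbitrarily large heights. By Lemma 1(a), every run with bounded noise is bounded. Take $\omega>\limsup_t\|w_t\|$ and $\beta=2\omega/\delta$. All late windows are $\omega$-regular. Those of initial size at least $\beta$ start in finitely many cells, each with $\delta2^j\ge\omega$. By Lemma 2(a), only finitely many of them fail.

Lemma 2(b) now gives $\limsup_t\|x_t\|\le\Lambda^2\beta=16\Lambda^3\omega$. Let $\omega$ decrease to $\limsup_t\|w_t\|$. ∎

### B.2 Proof Of Theorem 2

In stage $i$, both learners play zero for $k$ steps and then run Algorithm 1 with fresh pointers. Let $r_i$ be the maximum of $i/\delta$ and the size when this run starts, and let $\ell=\lceil1/q\rceil$.

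Both learners end the stage if the size reaches $2r_i\Lambda^{\ell+1}$. The first learner also ends it if a cell fails $P$ times, or if a window violates (G) with $\omega=0$.

**Some stage never ends.** Take $i$ large enough for Lemma 4. Let $\mathcal E_i$ be the event that stage $i$ is reached and has no wall with $r_i<2^J\le2r_i\Lambda^{\ell-1}$. Its pointers are independent of the earlier history and pointers. By Lemma 1(b), the conditional probability of $\mathcal E_i$ is therefore at most $1/e$. Hence $\mathbb P(\bigcap_{i\ge i_0}\mathcal E_i)=0$ for every large $i_0$.

Suppose the noise is bounded by $\omega\le i$ and such a wall exists. By Lemmas 4 and 1(a), the size never reaches the ceiling. If there is no noise, Lemmas 4 and 2(a) also exclude the first learner's other two stopping rules. So if every stage ends, then $\mathcal E_i$ occurs for all large $i$. This has probability zero.

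**A stage that never ends suffices.** In such a stage $s_t$ is bounded, and so is $\zeta_t$. Comparing with the zero trajectory in Condition 3 shows that $x_t$ is bounded. This proves (b).

For the first learner, each cell also fails fewer than $P$ times, and (G) holds with $\omega=0$. For every $\beta>0$, only finitely many windows of initial size at least $\beta$ can then fail. Lemma 2(b) gives $s_t\to0$. Thus $\zeta_t\to0$, and Condition 3 gives $x_t\to0$. ∎

### B.3 Proof Of Theorem 3

We use the guarantee of Exp3.P [ACFS02; BC12, Section 3.2]. Consider $N$ arms, $B$ rounds, and losses in $[0,1]$ that may depend on earlier rounds. With probability at least $1-\eta$, its total loss exceeds that of every arm by at most $O(\sqrt{BN\ln(N/\eta)})$. Running a bandit algorithm over trials of controllers follows [LPL+23].

Take the parameters of Theorem 1, and set
$$R_0=16\Lambda^3,\quad R=\kappa(R_0+\kappa)+2\kappa,\quad R_1=L\kappa(1+R)+1,\quad D=1+\Lambda^2R_1^2.$$
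Let $g_1,g_2,\dots$ be uniformly dense among the continuous maps from the state ball of radius $R$ to the input ball of radius $\kappa(1+R)$.

**The learner.** Epoch $i\ge2$ has $i^2$ rounds of $i^2+i$ steps each. It runs a fresh copy of Exp3.P on $g_1,\dots,g_i$, with $\eta=i^{-2}$.

If a round starts with $\|x_t\|\le R_0$, the chosen controller is tried for $i^2$ steps. The trial is abandoned if the norm exceeds $R$. The loss of a completed trial is its average cost divided by $D$. An abandoned or skipped trial has loss $1$.

At all other times Algorithm 1 is in control. It keeps its pointers, and discards any window interrupted by a trial.

**Stability.** Algorithm 1 always resumes from a norm of at most $R_1$. By Lemmas 1 and 3, the state is almost surely bounded. By Lemma 2(a), only finitely many windows of initial size at least $\beta=2/\delta$ fail.

Apply Lemma 2(b) after the last such failure. Every later resumption keeps states and inputs within norm $\Lambda R_1$. After at most $C\lceil\log_2R_1\rceil$ steps, it keeps the state within $\Lambda^2\beta=R_0$. Hence every sufficiently late round starts within $R_0$ and has costs at most $D$ per step. Its total cost is at most $Di^2$ times its loss, plus $Di$.

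**Regret.** By the Borel–Cantelli lemma, almost surely the regret of Exp3.P is $O(\sqrt{i^3\ln i})=o(i^2)$ in all late epochs.

Fix a comparator $\pi$ and $\epsilon\in(0,1)$. Choose an arm $g$ within $\epsilon$ of $\pi$ on the ball of radius $R$. By (2) and induction on $t$, a trial of $g$ in a late round starting at time $s$ satisfies
$$\|x_t-x^\pi_t\|\le\kappa\rho^{t-s}(R_0+\kappa)+\kappa\epsilon$$
and is completed. By uniform continuity, its average cost exceeds that of $\pi$ on the same steps by at most $\psi(\epsilon)+o(1)$, where $\psi(\epsilon)\to0$ as $\epsilon\to0$.

Costs are nonnegative, so the average regret in epoch $i$ is at most $\psi(\epsilon)+o(1)$. An unfinished final epoch has length $o(T)$ and contributes $o(T)$. Let $\epsilon\to0$. ∎

### B.4 Proofs Of Lemmas 1 And 2

For Lemma 1(a), note that by (W) no cell in the wall ever fails. We claim that every window starts below $\Lambda2^J$. If a window starts below $2^J$, then by (G) it ends below $\Lambda2^J$. If it starts in $[2^J,\Lambda2^J)$, it starts in the wall and halves the size. This proves the claim, and (G) bounds the sizes within each window.

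For Lemma 1(b), let $J_0$ be the least integer with $2^{J_0}>r$. Walls at heights $J_0,J_0+b,J_0+2b,\dots$ are independent events of probability $q$. Both statements follow.

For Lemma 2(a), the pointer reaches the plan in $a^\star$ after at most $P-1$ failures, and by (W) it stays there.

For Lemma 2(b), a window starting below $\beta$ ends at size at most $\Lambda\beta$, and any other window halves the size. Once an initial size is below $\beta$, all later initial sizes are therefore at most $\Lambda\beta$. Now apply (G). ∎

### B.5 Proof Of Lemma 3

Let $s$ be the initial size of the window. Its inputs have norm at most $2Ls$, so induction gives $\|x_{t+l}\|\le(2L)^{l+1}\max\{s,\omega\}$. This proves (G).

In each nonempty cell of level $j$, choose a state $\bar x$. Condition 2 gives inputs $\bar u_l$ for it, of norm at most $M2^j$. Round $\bar u_l/2^j$ toward zero on the grid, and put the resulting plan in the table. Empty cells get arbitrary plans.

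Suppose the window starts in this cell, uses this plan, and has $\omega\le\delta s$. Let $e_l$ be the distance from $x_{t+l}$ to the noiseless trajectory from $\bar x$ under $\bar u$. Then $e_0\le\delta s$ and
$$e_{l+1}\le L\max\{e_l,\delta s\}+\delta s. \tag{3}$$
Thus $e_C\le(2L)^C\delta s\le s/8$, and $\|x_{t+C}\|\le(1+\delta)s/4+s/8\le s/2$. ∎

### B.6 Proof Of Lemma 4

Put $\sigma=4^{-1/C}$ and $B=16\kappa L^{C+1}$. Take $i\ge\max\{B,\|x_0\|\}$ large enough that $\lambda>\max\{\rho,\sigma\}$.

**Growth.** We have $\rho^t\|x_0\|\le s_t$, and $\rho^{t-1-l}\|\zeta_l\|\le s_t$ for $l<t$. Comparing with the zero trajectory in Condition 3 gives
$$\|x_t\|\le2\kappa\max\{s_t,\omega\}. \tag{4}$$
The window's inputs have norm at most $is_t$. By induction, $\|x_{t+l}\|\le(2L)^li\max\{s_t,\omega\}$, and $\|\zeta_{t+l}\|$ is at most $2L$ times this bound. So all sizes in the window are at most $(2L)^Hi\max\{s_t,\omega\}$. For large $i$ we have $(2L)^{i^2}i\le2^{i^3}$, which proves (G).

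**A cell nearly determines the hidden state.** Call a trajectory from $x_0$ of length $t\ge k$ *quiet* if its noise is bounded by $\delta s_t$. Take two quiet trajectories, possibly of different lengths, that end in the same cell of level $j$.

By (4), their states $k$ steps before the end have norm at most $4\kappa\lambda^{-k}2^j$. Over the last $k$ steps, their inputs and outputs differ by at most $\lambda^{-k}\delta2^j$, and their noises by at most $4\delta2^j$. By Condition 3, their final states are within $\eta2^j$ of each other, where
$$\eta=8\kappa^2(\rho/\lambda)^k+4\kappa\lambda^{-k}\delta\ \ge\ \delta.$$

**The table.** For each cell in which some quiet trajectory ends, choose one and call its final state $\bar x$. Other cells get arbitrary plans. By (4), $\|\bar x\|\le4\kappa2^j$. Concatenating the plans of Condition 2 gives a noiseless trajectory from $\bar x$ whose inputs and outputs satisfy
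$$\|\bar\zeta_l\|\le L^{C+1}4^{-\lfloor l/C\rfloor}\|\bar x\|\le B\sigma^l2^j.$$
Divide its first $H$ inputs by $2^j$ and round toward zero. Since $B\le M$, this is a plan, and we put it in the table.

**Contraction.** Suppose a window of initial size $s$ uses this plan and has $\omega\le\delta s$. The trajectory so far is quiet, so $\|x_t-\bar x\|\le\eta s$. Recursion (3) gives $e_l\le(2L)^l\eta s$. Hence $\|\zeta_{t+l}-\bar\zeta_l\|\le(2L)^H\eta s$ for $l<H$. Since $\sigma\le\lambda$,
$$s_{t+H}\le\max\big\{\lambda^H,\ B\lambda^{H-1}+(2L)^H\eta\big\}\,s.$$
As $i\to\infty$, we have $\lambda^{H-1}\to0$. We also have $(2L)^H\eta\to0$, because $H=i^2$, $(\rho/\lambda)^k=e^{-\Omega(i^3)}$ and $\lambda^{-k}\delta\le2^{i^3-i^4}$. This proves (W) for large $i$. ∎

### B.7 Proof Of Theorem 5(a)

Choose $\alpha'$ with $\alpha<\alpha'<1/(nC)$. Use the parameters of Theorem 1, except that level $j$ has resolution $\delta_j=1/\lceil(\ln(3+|j|))^{\alpha'C}\rceil$.

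The proof of (G) used only linear growth, so it still applies. On the region relevant to a window of large level $j$, the Lipschitz constant is some $L_j=O((\ln j)^\alpha)$ with $L_j\ge1$. Since $(2L_j)^C\delta_j\to0$, the proof of Lemma 3 gives (W) on all large levels. On these levels we also have $\omega\le\delta_j2^j$.

For large $J$, a wall at height $J$ has probability at least
$$\exp\big(-O((\ln J)^{\alpha'nC}\ln\ln J)\big)\ge1/J.$$
Walls at multiples of $b$ are independent, so infinitely many occur by the second Borel–Cantelli lemma. The proof of Lemma 1(a) uses (W) only inside the wall, and so gives boundedness. ∎

## Appendix C: Lower Bound Proofs

Both constructions draw a random plant from independent *secrets*, uniform on $[-1,1]$. A probability bound averaged over the secrets then holds for some fixed plant.

In both, $r_t=\|x_t\|$ starts at $1$ and obeys
$$r_{t+1}=\min\big\{4r_t,\ r_t/4+800\,|u_t-r_t\bar Z_t|\big\}. \tag{5}$$
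Here $\bar Z_t$ is a convex combination of at most four secrets, whose indices and weights are determined by $x_t$. We say that step $t$ *reads* these secrets. The step is *fresh* if none of them was read before.

**Lemma 5.** *One can define independent Bernoulli$(0.98)$ variables $Y_t$ with the following property. Call $K$ consecutive steps good if at least $3K/4$ of them have $Y_t=1$. If they are good and all fresh, then $r_t$ grows by a factor of at least $2^K$ across them. Any given $K$ consecutive steps are good with probability at least $1-e^{-K/10}$.*

### C.1 Proof Of Theorem 4

**The plant.** Let $K=2^n$, and list the sign vectors in $\{\pm1\}^n$ as $\xi_0,\dots,\xi_{K-1}$, with indices modulo $K$. Take secrets $Z_{k,j}$ for $j\in\mathbb Z$. Define $F_k$ on $[0,\infty)$ by $F_k(0)=0$, $F_k(2^j)=2^jZ_{k,j}$ and linear interpolation. Then $F_k$ is $3$-Lipschitz. For $r\in[2^j,2^{j+1})$, the ratio $F_k(r)/r$ is a convex combination of $Z_{k,j}$ and $Z_{k,j+1}$.

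Let $\mu(x)$ be the smallest absolute value of a coordinate of $x$. Set $f(x,u)=0$ if $\mu(x)=0$. If $x$ has sign vector $\xi_k$, set
$$f(x,u)=\min\big\{4\mu(x),\ \mu(x)/4+800\,|u-F_k(\mu(x))|\big\}\,\xi_{k+1}.$$

Within an open orthant, $f$ is $3201$-Lipschitz. If $x$ and $x'$ share no open orthant, then $\mu(x)+\mu(x')\le\|x-x'\|$, so the values of $f$ differ by at most $4\|x-x'\|$. This gives Condition 1. The input $F_k(\mu(x))$ gives Condition 2. From $x_0=\xi_0$, the state is $x_t=r_t\xi_t$ and (5) holds.

**Growth.** Assume $G>1$, and let $T$ be the least multiple of $K$ with $T\ge\log_2G$. Let $\mathcal E$ be the event that every $K$ consecutive steps before time $T$ are good.

On $\mathcal E$, all steps before $T$ are fresh, by induction. Indeed, only steps $t-K,t-2K,\dots$ visit the orthant of step $t$. By Lemma 5, their radii are smaller than $r_t$ by a factor of at least $2^K\ge4$, so they read different secrets. It follows that $r_T\ge2^T\ge G$.

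The event $\mathcal E$ is an intersection of $T-K+1\le1+\log_2G$ increasing events in the independent variables $Y_t$. Such events are positively correlated by Harris's inequality [Har60]. Since $1-\varepsilon\ge4^{-\varepsilon}$ for $\varepsilon\le1/2$,
$$\mathbb P(\mathcal E)\ge(1-\varepsilon)^{1+\log_2G}\ge(1-\varepsilon)G^{-2\varepsilon}.$$
This completes the proof. ∎

### C.2 Proof Of Theorem 5(b)

**The plant.** Write $x=r\gamma(\vartheta)$, where $r=\|x\|$ and $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ traverses the boundary of $[-1,1]^2$ at constant speed. Let $\nu(r)=\ln(30+\max\{0,\log_2r\})$ and $\Delta(r)=c_0/\nu(r)$, where $c_0\in(0,1)$ is a universal constant chosen below.

For $j\in\mathbb Z$, put $N_j=\lceil4/\Delta(2^{j+1})\rceil$. For $0\le k<N_j$, define
$$\psi_{j,k}(x)=\big(1-|\log_2r-j|\big)_+\big(1-N_j\operatorname{dist}(\vartheta,k/N_j)\big)_+.$$
These functions sum to one, and at most four are positive at any point. If one is positive at both $x$ and $x'$, then their radii are within a factor of $4$ and their angles are within $\Delta(\|x\|)/2$.

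Let $\bar Z(x)=\sum_{j,k}\psi_{j,k}(x)Z_{j,k}$. Set $f(0,u)=0$ and
$$f(x,u)=\min\big\{4r,\ r/4+800\,|u-r\bar Z(x)|\big\}\,\gamma(\vartheta+\Delta(r)).$$

At radius $r$, the scalar factor is at most $4r$ and is locally $O(\nu(4r))$-Lipschitz. The vector factor is locally $O(1/r)$-Lipschitz. So the plant has roughness $1$. The input $r\bar Z(x)$ gives Condition 2, and (5) holds from any $x_0$ of norm one.

**Growth.** Let $K_t=20\ln(t+30)$. Let $\mathcal E$ be the event that, for all $t$ and all integers $K\in[K_t,t]$, the $K$ steps before time $t$ are good. A union bound gives
$$\mathbb P(\mathcal E^c)\le11\sum_{t\ge0}(t+30)^{-2}<1/2.$$

We show by induction that all steps are fresh on $\mathcal E$. Suppose the steps before $t$ are fresh. If $s\le t-K_t$, then $r_t\ge2^{t-s}r_s>4r_s$, so steps $s$ and $t$ read different secrets.

Now consider steps $l$ with $t-K_t<l<t$. For $t$ above a universal threshold, $l\ge t/2\ge K_l$. Hence $r_l\ge2^l$ and $\nu(r_l)\ge K_t/40$. Below that threshold, $K_t$ is bounded and $\nu(r_l)\ge\ln30$. A sufficiently small universal $c_0$ therefore ensures $\Delta(r_l)\le1/(2K_t)$ in both cases.

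Consequently, for $t-K_t<s<t$, the angle advances between times $s$ and $t$ by an amount in $[\Delta(r_s),1/2]$. These two steps also read different secrets, so step $t$ is fresh. On $\mathcal E$ we conclude that $r_t\ge2^t$ for all large $t$. ∎

### C.3 Proof Of Lemma 5

Condition on the learner's coins, the secrets read before step $t$, and the auxiliary coins used at earlier steps. This determines $x_t$ and $u_t$, and leaves the unread secrets independent and uniform.

On a fresh step some weight is at least $1/4$, so $\bar Z_t$ has conditional density at most $2$. The event $|u_t/r_t-\bar Z_t|\ge1/200$ therefore has conditional probability $p_t\ge0.98$. By (5), it forces $r_{t+1}=4r_t$.

On a fresh step, let $Y_t$ be the indicator of this event times an auxiliary Bernoulli$(0.98/p_t)$ coin. On other steps, let $Y_t$ be an auxiliary Bernoulli$(0.98)$ coin. Each $Y_t$ has conditional mean $0.98$, so these variables are independent.

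Since $r_{t+1}\ge r_t/4$ always, $K$ good fresh steps give growth at least $4^{3K/4-K/4}=2^K$. By Hoeffding's inequality, $K$ steps fail to be good with probability at most $e^{-2(0.23)^2K}\le e^{-K/10}$. ∎

### C.4 Proof Of Proposition 1

Suppose a learner satisfies (b). Run it on $f(x,u)=|u|$ with $x_0=1$ and $w_t=1$, so that $x_{t+1}=1+|u_t|$. For some $U>0$, the event $\sup_t|u_t|\le U$ has probability at least $1/2$.

Now run it from the same state, with the same coins and no noise, on
$$\tilde f(x,u)=\min\big\{\min\{|x|,1\}+|u|,\ \ |u-(2U+1)x|\big\}.$$
Both plants satisfy Conditions 1–3, with one-step plans $u=0$ and $u=(2U+1)x$ respectively. For $x\ge1$ and $|u|\le U$, we have $\tilde f(x,u)=1+|u|$. So on the event above the two runs coincide, and $x_t\ge1$ for all $t$. This violates (a). ∎
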